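\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\OX}{\overline X}
\newcommand{\OY}{\overline Y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\su}{\mathsf u}
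\newcommand{\sv}{\mathsf v}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Geometric characterizations of Lipschitz stability without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} Nghia proved that the solution mappings of the group Lasso and of nuclear norm regularization are Lipschitz continuous wherever they are locally single-valued, and he described this property by a first-order kernel condition. The result has since been extended to other convex regularizers. We remove convexity. Single-valuedness implies Lipschitz stability for the Schatten-$p$ and group $\ell_p$ penalties for all $0\le p\le1$. If the operator is also perturbed and the residual is nonzero, it does so for every concave penalty on singular values. Along the way we characterize tilt stability and Lipschitz stability for broad classes of nonconvex regularizers.}

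\section{Introduction}

Let $b$ be a noisy measurement of a signal, taken through a linear operator $\Phi:\XX\to\YY$ between Euclidean spaces. The signal is commonly estimated by solving
\begin{equation}\label{LS}
\min_{x\in\XX}\quad \frac1{2\mu}\|\Phi x-b\|^2+g(x),
\end{equation}
with a regularizer $g$ and a parameter $\mu>0$. We ask when the solution set $S(b,\mu)$ is a single point that moves in a Lipschitz way.

Nghia \cite[Theorem~3.9]{N} characterized tilt stability of $f+g$, for convex $f\in C^2$ and a class of convex $g$, by requiring that the kernel of $\nabla^2f$ meet trivially a cone built from first-order data of $g$. For the $\ell_1/\ell_2$ norm and the nuclear norm this cone is an explicit subspace $\VV$. He deduced the equivalence of three properties \cite[Theorems~3.13 and~4.7]{N}: $\Ker\Phi\cap\VV=\{0\}$; $S$ is locally single-valued and Lipschitz continuous; $S$ is locally single-valued. Cui, Hoheisel, Nghia and Sun \cite{CHNS} extended this equivalence to convex regularizers with $C^2$-cone reducible conjugates. Smulansky, Hoheisel and Nghia \cite{SHN} identified the kernel of the generalized Hessian for that class and proved semismoothness of $S$. Set-valued solution mappings are treated in \cite{YYZ}. These stability theorems all assume that $g$ is convex.

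Many regularizers in use are not convex. A large family of them has the form
\begin{equation}\label{pen}
g(X)=\sum_{J}\sum_i\theta_J\big(\sigma_i(X_J)\big),
\end{equation}
where $X=(X_J)$ is a finite tuple of matrices, $\sigma_i$ are the singular values, and each $\theta_J$ is concave. Examples are the rank, the Schatten-$p$ penalties, and the capped, logarithmic, MCP and SCAD penalties. Row vectors $X_J$ give their group versions, and $\theta_J(t)=t$ gives the two norms above.

For nonconvex problems there are second-order tests of stability \cite{PR98,LZ13} and results for generic data \cite{DN06}. It is also classical that a nearest point mapping which is single-valued on an open set is locally Lipschitz there; see \cite{F59,PRT00}, and \cite{F03} for a related property of Hamilton--Jacobi equations. Applied to \eqref{LS}, such arguments control only $\Phi x$. To control the component in $\Ker\Phi$, the convex proofs use that $(\partial g)^{-1}(y)$ is convex and that its points solve problems with suitably shifted data. For \eqref{pen} this set can be a curved manifold, and its points are a priori only stationary.

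{\bf Our contributions.} We prove the following for the regularizers \eqref{pen}.
\begin{itemize}
\item For every fixed $\Phi$ and $\theta_J(t)=t^{p_J}$ with $0\le p_J\le1$, local single-valuedness of $S(b,\mu)$ implies Lipschitz continuity (Theorem~\ref{Main}). The case $p_J=1$ is the result of \cite{N}. If all $p_J<1$, the solution is even a real-analytic function of $(\Phi,b,\mu)$ (Corollary~\ref{Sch}).
\item If $\Phi$ is a parameter too and the residual is nonzero, the same implication holds for all concave $\theta_J$, with no smoothness or growth assumption (Theorem~\ref{Main}).
\item For all concave $\theta_J$ and all convex $f\in C^2$, tilt stability of $f+g$ is equivalent to a first-order kernel condition together with local uniqueness of the dual certificate (Theorem~\ref{TiltV}). The latter is automatic for convex $g$.
\end{itemize}
Minimization takes place over a ball of arbitrary radius, so local minimizers are covered as well. Section~3 gives characterizations for general nonconvex $g$. They contain the least-squares characterization of \cite{CHNS}. The main step is Proposition~\ref{Fib}, a degree argument showing that uniqueness forces the stationary points mentioned above to be minimizers.

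\section{Preliminaries}

Let $g:\XX\to\R\cup\{\infty\}$ be proper and lower semicontinuous. Its regular subdifferential $\hat\partial g(x)$ consists of all $y$ with $g(\xi)\ge g(x)+\la y,\xi-x\ra+o(\|\xi-x\|)$. We write $\GG$ for the graph of $\hat\partial g$, equipped with the $g$-attentive topology: $(x_k,y_k)\to(x,y)$ in $\GG$ includes the requirement $g(x_k)\to g(x)$. We use Brouwer's fixed point theorem, invariance of domain, and the basic properties of the Brouwer degree \cite{D85}.

We consider three families of smooth convex losses $f_\pi$:
\begin{itemize}
\item[(D)] $f_\pi(x)=\frac1{2\mu}\|\Phi x-b\|^2$, with $\pi=(b,\mu)$ near $\bar\pi=(\bar b,\bar\mu)$ and $\Phi$ fixed;
\item[(O)] $f_\pi(x)=\frac1{2\mu}\|\Psi x-b\|^2$, with $\pi=(\Psi,b,\mu)$ near $\bar\pi=(\Phi,\bar b,\bar\mu)$;
\item[(T)] $f_\pi(x)=\frac1\mu f(x)-\la v,x\ra$, with $\pi=(\mu,v)$ near $\bar\pi=(1,0)$ and $f\in C^2$ convex.
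\end{itemize}
Here $\bar\mu>0$. Fix a closed ball $C$ centered at a point $\ox$ with $g(\ox)<\infty$, and put
\[
\ph_\pi=f_\pi+g,\qquad S(\pi)=\argmin_{x\in C}\ph_\pi(x).
\]
{\em We assume throughout that $S(\bar\pi)=\{\ox\}$.} Near $\bar\pi$, the mapping $S$ is the global solution mapping if $g$ is convex. The same is true in (D) and (O) if $g$ is coercive and $C$ is large. In (T), the point $\ox$ is {\em tilt-stable} \cite{PR98} if $S(1,\cdot)$ is single-valued and Lipschitz continuous near $0$.

The {\em certificate} of $x\in S(\pi)$ is $y=-\nabla f_\pi(x)$. Set
\[
\oy=-\nabla f_{\bar\pi}(\ox),\qquad Q=\nabla^2f_{\bar\pi}(\ox),\qquad G(x)=g(x)-g(\ox)-\la\oy,x-\ox\ra .
\]
In (D) and (O) we have $\Ker Q=\Ker\Phi$ and $\oy=\Phi^*\bar z$, where $\bar z=(\bar b-\Phi\ox)/\bar\mu$. With $D_\pi(\xi,x)=f_\pi(\xi)-f_\pi(x)-\la\nabla f_\pi(x),\xi-x\ra\ge0$, we have
\begin{equation}\label{id}
\ph_\pi(\xi)-\ph_\pi(x)=g(\xi)-g(x)-\la y,\xi-x\ra+D_\pi(\xi,x).
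\end{equation}

The sets $S(\pi)$ are nonempty. If $\pi_k\to\pi$ and $S(\pi_k)\ni x_k\to x$, lower semicontinuity and optimality give $x\in S(\pi)$ and $g(x_k)\to g(x)$. In particular, as $\pi\to\bar\pi$, solutions lie in the interior of $C$ and the pairs $(x,y)$ converge to $(\ox,\oy)$ in $\GG$.

For a given family, consider the condition
\begin{itemize}
\item[(U)] for each $\pi$ near $\bar\pi$, all points of $S(\pi)$ have the same certificate.
\end{itemize}
It holds when $S$ is locally single-valued. It also holds whenever $g$ is convex. Indeed, \eqref{id} then gives $D_\pi(x',x)=0$ for $x,x'\in S(\pi)$, so $x'$ minimizes $D_\pi(\cdot,x)$ and $\nabla f_\pi(x')=\nabla f_\pi(x)$.

The next proof adapts the fixed point argument used to prolong normal segments to Chebyshev sets \cite{V73}.

\begin{Lemma}[Growth from uniqueness of the certificate]\label{Gr}
Under {\rm(U)} there is $\kappa\in(0,1)$ such that, for all $\pi$ near $\bar\pi$,
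\begin{equation}\label{gr}
\ph_\pi(\xi)\ge\ph_\pi(x)+\kappa D_\pi(\xi,x)\quad\text{for all } x\in S(\pi),\ \xi\in C.
\end{equation}
\end{Lemma}
\begin{proof}
For $x\in S(\pi)$, put $a(\pi)=\nabla f(x)$ in (T), and $z(\pi)=(b-\Psi x)/\mu$ in the other families, with $\Psi=\Phi$ in (D). By (U) these vectors do not depend on the choice of $x$. They are therefore bounded continuous functions of $\pi$ near $\bar\pi$.

Fix a small $\delta>0$, and then $\tau>0$ small compared with $\delta$. Let $\pi$ be within distance $\delta$ of $\bar\pi$. Define $\pi'$ by replacing $\mu$ with $\mu+\tau$, and $v$ or $b$ with a solution of
\[
v'=v-\Big(\frac1\mu-\frac1{\mu+\tau}\Big)a(\pi')\qquad\text{or}\qquad b'=b+\tau z(\pi').
\]
Brouwer's theorem provides a solution in the closed $\delta$-ball around $v$ or $b$. For $x'\in S(\pi')$, these equations give $\nabla f_{\pi'}(x')=\nabla f_\pi(x')$. Since $f_{\pi'}-\frac{\mu}{\mu+\tau}f_\pi$ is affine, the function
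\[
f_\pi-f_{\pi'}-\frac{\tau}{\mu+\tau}D_\pi(\cdot,x')
\]
is affine with zero gradient, hence constant. Thus \eqref{gr} holds at $x'$ with the constant $\tau/(\mu+\tau)$, and $x'\in S(\pi)$. Any other $x\in S(\pi)$ has the same value of $\ph_\pi$ and of $\nabla f_\pi$. Convexity of $f_\pi$ gives $D_\pi(\cdot,x)=D_\pi(\cdot,x')$, so \eqref{gr} holds at $x$ too.
\end{proof}

Let $\FF$ be the set of all $w$ for which there are $t_k>0$ and $(x_k,y_k),(x_k',y_k')\to(\ox,\oy)$ in $\GG$ with
\begin{equation}\label{flat}
(x_k-x_k')/t_k\to w,\qquad (y_k-y_k')/t_k\to0 .
\end{equation}
This is the kernel of a strict graphical derivative of $\hat\partial g$; compare \cite[Chapter~9]{RW98}.

\begin{Proposition}[A sufficient condition]\label{Suf}
In each of the three families, {\rm(U)} and $\Ker Q\cap\FF=\{0\}$ imply that $S$ is single-valued and Lipschitz continuous around $\bar\pi$.
\end{Proposition}
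\begin{proof}
Otherwise there are $\pi_k,\pi_k'\to\bar\pi$, $x_k\in S(\pi_k)$ and $x_k'\in S(\pi_k')$ with $t_k=\|x_k-x_k'\|>0$ and $\pi_k-\pi_k'=o(t_k)$. We may assume that $(x_k-x'_k)/t_k$ tends to a unit vector $w$. As $(\pi,x)\mapsto\nabla f_\pi(x)$ is $C^1$, the certificates satisfy $(y_k-y_k')/t_k\to-Qw$. Adding two instances of \eqref{gr} and using \eqref{id}, we get
\[
\la y_k-y_k',x_k-x_k'\ra\ge-(1-\kappa)\big[D_{\pi_k}(x_k',x_k)+D_{\pi_k'}(x_k,x_k')\big].
\]
Division by $t_k^2$ gives in the limit $-\la Qw,w\ra\ge-(1-\kappa)\la Qw,w\ra$. Hence $Qw=0$, and then $w\in\FF$, a contradiction.
\end{proof}

\section{Geometric characterizations of Lipschitz stability for nonconvex optimization problems}

The converse of Proposition~\ref{Suf} requires some structure of $g$. We use two conditions, one for tilts and one for a fixed operator.

\begin{Definition}[Embeddable graph]
The function $g$ is {\em embeddable} at $(\ox,\oy)$ if some neighborhood of $(\ox,\oy)$ in $\GG$ admits a continuous injection $\Xi$ into $\XX$.
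\end{Definition}

Convex functions are embeddable through Minty's map $\Xi(x,y)=x+y$. So are prox-regular functions, through $\Xi(x,y)=rx+y$ with large $r$, because their subdifferentials are locally hypomonotone \cite[Theorem~13.36]{RW98}. We show in Lemma~\ref{Emb} that all functions \eqref{pen} are embeddable, although they need not be prox-regular.

Define the {\em fiber} of $\oy$ and its paratingent cone at $\ox$ by
\[
F=\{u\mid \oy\in\hat\partial g(u),\ G(u)=0\},\qquad
\TT=\Big\{\lim_{k}\frac{u_k-u_k'}{t_k}\ \Big|\ t_k>0,\ F\ni u_k,u_k'\to\ox\Big\}.
\]
For convex $g$ we have $F=\partial g^*(\oy)$, and $\TT$ is the subspace parallel to this set.

\begin{Definition}[Reducibility along the fiber]\label{Red}
Let $\chi$ be an $\XX$-valued $C^1$ mapping with bounded derivative on a ball around $(\ox,0)$ in $\XX\times\XX$, such that $\chi(u,0)=u$. Consider the following properties.
\begin{itemize}
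\item[(a)] For every $(x,y)$ near $(\ox,\oy)$ in $\GG$, there is $u\in F$ with $x=\chi(u,y-\oy)$.
\item[(b)] The operator $K=\nabla_\eta\chi(\ox,0)$ is self-adjoint, and
\[
G(\chi(u,\eta))=\tfrac12\la K\eta,\eta\ra+o(\|\eta\|^2)\quad\text{as }(u,\eta)\to(\ox,0)\text{ with }u\in F.
\]
\end{itemize}
We call $g$ {\em reducible along the fiber} at $(\ox,\oy)$ if some $\chi$ satisfies (a) and (b), or if $g$ is convex and some $\chi$ satisfies (a).
\end{Definition}

The derivative bound gives $\|x-u\|=O(\|y-\oy\|)$ in (a). Moreover, $\chi(u,\eta)=u+K\eta+o(\|\eta\|)$ as $(u,\eta)\to(\ox,0)$.

\begin{Example}[Cone reducible conjugates]\label{Cone}
Let $g$ be convex, and suppose as in \cite{CHNS} that the epigraph of $g^*$ equals $h^{-1}(E)$ near $\bar q=(\oy,g^*(\oy))$. Here $E$ is a closed convex cone, $h\in C^2$, $h(\bar q)=0$, and $h'(\bar q)$ is onto. Put $\nu(u)=(h'(\bar q)^*)^\dagger(u,-1)$, where $\dagger$ denotes the pseudoinverse. The equation $\la\nu(u),h(y,t)\ra=0$ defines a $C^2$ function $t(u,y)$ near $(\ox,\oy)$, and $\nabla_yt(u,\oy)=u$ for $u\in F$.

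Let $(x,y)$ be near $(\ox,\oy)$ in $\GG$, and put $q=(y,g^*(y))$. Then $(x,-1)=h'(q)^*\nu$ for some $\nu$ in the polar cone of $E$ with $\la\nu,h(q)\ra=0$. The vector $h'(\bar q)^*\nu$ is normal to the epigraph at $\bar q$ and is close to $(\ox,-1)$. So $\nu$ is a positive multiple of $\nu(u)$ for some $u\in F$ near $\ox$. It follows that $g^*(y)=t(u,y)$ and $x=\nabla_yt(u,y)$. Thus (a) holds with
\[
\chi(u,\eta)=u+\nabla_yt(u,\oy+\eta)-\nabla_yt(u,\oy).
\]
\end{Example}

\begin{Lemma}[First-order formula]\label{FT}
Property {\rm(a)} implies $\FF=\TT$.
\end{Lemma}
\begin{proof}
Clearly $\TT\subset\FF$. For sequences as in \eqref{flat}, choose $u_k,u_k'\in F$ by (a). Since $\nabla_u\chi(\ox,0)=I$,
\[
x_k-x_k'=u_k-u_k'+o(\|u_k-u_k'\|)+O(\|y_k-y_k'\|).
\]
Therefore $(u_k-u_k')/t_k\to w$.
\end{proof}

In (T), put $\pi_v=(1,v)$. In (O) with $\bar z\ne0$, a tilt can be imitated by $\pi_v=(\Psi_v,b_v,\bar\mu)$, where
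\begin{equation}\label{piv}
\Psi_vx=\Phi x+\la v,x\ra\frac{\bar z}{\|\bar z\|^2},\qquad b_v=\bar b+\la v,\ox\ra\frac{\bar z}{\|\bar z\|^2}.
\end{equation}
In both cases $\Upsilon(x,v)=-\nabla f_{\pi_v}(x)$ is $C^1$, and $\Upsilon(\ox,v)=\oy+v$.

\begin{Lemma}[Nearby subgradient pairs are optimal]\label{Cov}
Let $g$ be embeddable at $(\ox,\oy)$, and suppose that $S(\pi_v)=\{x(v)\}$ for all small $v$. Then every $(x,y)$ near $(\ox,\oy)$ in $\GG$ equals $(x(v),\Upsilon(x(v),v))$ for some $v$, and $v\to0$ as $(x,y)\to(\ox,\oy)$.
\end{Lemma}
\begin{proof}
For $x$ near $\ox$, the map $\Upsilon(x,\cdot)$ is injective on a fixed ball around $0$. Hence $v\mapsto\Xi\big(x(v),\Upsilon(x(v),v)\big)$ is a continuous injection of a small open ball of $\XX$ into $\XX$. By invariance of domain it is a homeomorphism onto a neighborhood of $\Xi(\ox,\oy)$. The claim follows because $\Xi$ is continuous and injective.
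\end{proof}

\begin{Theorem}[Tilt stability without convexity]\label{Tilt}
Consider {\rm(T)}, and let $g$ be embeddable at $(\ox,\oy)$. Then $\ox$ is tilt-stable if and only if {\rm(U)} holds and
\[
\Ker\nabla^2f(\ox)\cap\FF=\{0\}.
\]
If $g$ is also reducible along the fiber, then $\FF$ may be replaced with $\TT$.
\end{Theorem}
\begin{proof}
Sufficiency is Proposition~\ref{Suf}, and the last assertion is Lemma~\ref{FT}. For necessity, let $x(v)=S(1,v)$ be $L$-Lipschitz near $0$, with $L>0$, and put $\ph=f+g$.

We first recall the uniform growth estimate of \cite{DL13}. The convex function $\omega(v)=\max_{x\in C}\{\la v,x\ra-\ph(x)\}$ has gradient $x(v)$ near $0$. For $\xi$ near $\ox$, small $v$, and $v'=v+(\xi-x(v))/L$,
\begin{equation}\label{ug}
\begin{aligned}
\ph(\xi)\ge\la v',\xi\ra-\omega(v')&\ge\la v',\xi\ra-\omega(v)-\la x(v),v'-v\ra-\tfrac L2\|v'-v\|^2\\
&=\ph(x(v))+\la v,\xi-x(v)\ra+\tfrac1{2L}\|\xi-x(v)\|^2 .
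\end{aligned}
\end{equation}

Given $\pi=(\mu,v)$ near $(1,0)$, Brouwer's theorem yields a small $\tilde v$ with $\tilde v=v-(\mu^{-1}-1)\nabla f(x(\tilde v))$. Put $x=x(\tilde v)$. By \eqref{ug},
\[
\ph_\pi(\xi)-\ph_\pi(x)\ge\tfrac1{2L}\|\xi-x\|^2+(\mu^{-1}-1)D_{\bar\pi}(\xi,x)\ge\tfrac1{4L}\|\xi-x\|^2
\]
on a fixed neighborhood of $\ox$. That neighborhood contains $S(\pi)$, so $S(\pi)=\{x\}$ and (U) holds.

Finally, let $w\in\Ker Q\cap\FF$, with sequences as in \eqref{flat}. By Lemma~\ref{Cov}, $x_k=x(v_k)$ for $v_k=y_k+\nabla f(x_k)$, and likewise $x_k'=x(v_k')$. Since $(v_k-v_k')/t_k\to Qw=0$, Lipschitz continuity gives $w=0$.
\end{proof}

For convex $g$, both embeddability and (U) are automatic. Theorem~\ref{Tilt} is then a form of the known strict derivative criterion; see \cite{BR26}.

We turn to (D). There the certificates are confined to the range of $\Phi^*$, so Lemma~\ref{Cov} is not available. The next result takes its place.

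\begin{Proposition}[The fiber consists of minimizers]\label{Fib}
Suppose that {\rm(U)} holds in {\rm(D)} and that $g$ is reducible along the fiber at $(\ox,\oy)$. Then
\[
u\in S\big(\bar b+\Phi(u-\ox),\bar\mu\big)\quad\text{for all }u\in F\text{ near }\ox .
\]
\end{Proposition}
\begin{proof}
For convex $g$ this is immediate from \eqref{id}, so assume (a) and (b). Write $\mu=\bar\mu$. Up to a constant, the objective for the data $(\bar b+d,\mu)$ is
\[
\psi_d(x)=G(x)+\frac1{2\mu}\|d-\Phi(x-\ox)\|^2 .
\]
Put $N=\mu I+\Phi K\Phi^*$. If $N\zeta=0$, then $x_t=\chi(\ox,t\Phi^*\zeta)$ satisfies $\Phi(x_t-\ox)=-t\mu\zeta+o(t)$ and $\psi_0(x_t)=o(t^2)$. By \eqref{gr} this forces $\zeta=0$. Hence $A=N^{-1}$ exists. It is self-adjoint but may be indefinite.

{\em Step 1: a comparison inequality.} For small $d$ and $x\in S(\bar b+d,\mu)$, set
\[
\zeta=\zeta(d)=\frac{d-\Phi(x-\ox)}{\mu},\qquad e=e(d)=d-N\zeta .
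\]
By (U) these are continuous functions of $d$, and they vanish at $0$. The certificate of $x$ is $\oy+\Phi^*\zeta$. Thus $x=\chi(u,\Phi^*\zeta)$ for some $u\in F$, and
\begin{equation}\label{exp}
e=\Phi(u-\ox)+o(\|\zeta\|),\qquad \psi_d(x)=\tfrac12\la N\zeta,\zeta\ra+o(\|\zeta\|^2).
\end{equation}
For any $u'\in F$ near $\ox$, define
\[
h=e-\Phi(u'-\ox),\qquad\zeta'=\zeta+Ah,\qquad x'=\chi(u',\Phi^*\zeta').
\]
All remainders refer to the limit $(d,u')\to(0,\ox)$. Since $N\zeta'=d-\Phi(u'-\ox)$, we have $d-\Phi(x'-\ox)=\mu\zeta'+o(\|\zeta'\|)$. Consequently
\[
\psi_d(x')=\tfrac12\la N\zeta',\zeta'\ra+o(\|\zeta'\|^2),\qquad \Phi(x'-x)=-\mu Ah+o(\|\zeta'\|).
\]
Insert these expansions and \eqref{exp} into \eqref{gr}. As $A$ is invertible, there is $\gamma>0$ with
\begin{equation}\label{cmp}
\la\zeta,h\ra+\tfrac12\la Ah,h\ra\ge\gamma\|h\|^2-o(\|\zeta\|^2+\|h\|^2).
\end{equation}

{\em Step 2: a map of nonzero degree.} Apply \eqref{cmp} once to the pair $(d,\ox)$ and once to the pair $(0,u)$, with $u$ from \eqref{exp}. In the first case $h=e$. In the second, the term $\la\zeta,h\ra$ is absent and $h=-e+o(\|\zeta\|)$. Addition gives
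\begin{equation}\label{mon}
\la\zeta+Ae,e\ra\ge2\gamma\|e\|^2-o(\|\zeta\|^2+\|e\|^2).
\end{equation}
Let $\ell=\|A\|$, and consider the homotopy
\[
H_s(d)=\zeta(d)+\big((1-s)A+s\ell I\big)e(d),\qquad 0\le s\le1 .
\]
If $H_s(d)=0$, then $\|\zeta\|\le\ell\|e\|$ and $\la\zeta+Ae,e\ra=s\la(A-\ell I)e,e\ra\le0$. For $d$ in a sufficiently small closed ball $B$ around $0$, inequality \eqref{mon} then gives $e=0$, $\zeta=0$ and $d=0$. Since $H_0(d)=Ad$, the degree of $H_1$ on $B$ is $\pm1$. Therefore $H_1(B)$ is a neighborhood of $0$, however small $B$ is chosen.

{\em Step 3: conclusion.} For $u'\in F$ close to $\ox$, choose $d\in B$ with $H_1(d)=\ell\,\Phi(u'-\ox)$. This means that $\zeta=-\ell h$, so the left side of \eqref{cmp} is nonpositive. If $B$ and $\|u'-\ox\|$ are small, the remainder in \eqref{cmp} is at most $\frac\gamma2\|h\|^2$. Hence $h=0$, $\zeta=0$ and $d=\Phi(u'-\ox)$. By \eqref{exp}, the minimum of $\psi_d$ on $C$ is $0$. As $\psi_d(u')=G(u')=0$, the point $u'$ is a minimizer.
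\end{proof}

\begin{Theorem}[Lipschitz stability without convexity]\label{Lip}
Consider {\rm(D)} or {\rm(O)}, and let $g$ be reducible along the fiber at $(\ox,\oy)$. The following are equivalent:
\begin{itemize}
\item[\bf(i)] {\rm(U)} holds and $\Ker\Phi\cap\TT=\{0\}$.
\item[\bf(ii)] $S$ is single-valued and Lipschitz continuous around $\bar\pi$.
\end{itemize}
Suppose also that every nonzero $w\in\TT$ is parallel to $u-u'$ for distinct $u,u'\in F$ arbitrarily close to $\ox$. Then these properties are equivalent to
\begin{itemize}
\item[\bf(iii)] $S$ is single-valued around $\bar\pi$.
\end{itemize}
\end{Theorem}
\begin{proof}
Proposition~\ref{Suf} and Lemma~\ref{FT} give (i)$\Rightarrow$(ii), and (ii) implies (iii). Property (iii) implies (U), so Proposition~\ref{Fib} applies under either (ii) or (iii). Under (ii) it yields $\|u-u'\|\le L\|\Phi(u-u')\|$ for $u,u'\in F$ near $\ox$, which gives (i). Under (iii) it shows that $\Phi$ is injective on $F$ near $\ox$. With the additional assumption, this also gives (i).
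\end{proof}

For convex $g$, condition (U) and the additional assumption always hold. Uniqueness of $\ox$ then follows from the kernel condition, because a segment of minimizers has its direction in $\Ker\Phi\cap\TT$. By Example~\ref{Cone}, Theorem~\ref{Lip} thus contains the characterization of Lipschitz stability for \eqref{LS} in \cite{CHNS}.

\section{Geometric characterizations of Lipschitz stability for concave singular value penalties}

Let $\XX=\prod_J\R^{m_J\times n_J}$ with $m_J\le n_J$, and let $g$ be given by \eqref{pen}. Each $\theta_J:\R_+\to\R_+$ is concave, is not identically zero, and satisfies $\theta_J(0)=0$. It is then nondecreasing, and it may jump at $0$. We read $t^0$ as $1$ for $t>0$ and as $0$ for $t=0$. Put
\[
\lambda_J=\lim_{t\downarrow0}\theta_J(t)/t\in(0,\infty].
\]
Matrix operations act factor by factor, and we usually omit $J$.

By the formula of Lewis and Sendov \cite[Theorem~7.1]{LS05}, $Y\in\hat\partial g(X)$ if and only if each factor has orthonormal systems $(\su_i)$, $(\sv_i)$ with
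\begin{equation}\label{sub}
X=\sum_i\sigma_i\su_i\sv_i^T,\quad Y=\sum_iy_i\su_i\sv_i^T,\qquad
\begin{cases}y_i=\theta'(\sigma_i)&\text{if }\sigma_i>0,\\ 0\le y_i\le\lambda&\text{if }\sigma_i=0.\end{cases}
\end{equation}
Here $\sigma_i=\sigma_i(X)$, and differentiability of $\theta$ at each positive $\sigma_i$ is part of the condition. Along any convergent sequence in $\GG$,
\begin{equation}\label{small}
0<\sigma_i^k\to0\quad\Longrightarrow\quad y_i^k\to\lambda .
\end{equation}
Indeed, the terms of \eqref{pen} are lower semicontinuous and their sum converges to its value at the limit, so each term does. Hence $\theta(0+)=0$, and concavity gives $\theta'(\sigma^k_i)\to\lambda$.

Denote the reference pair by $(\OX,\OY)$. Choose coordinates in which both matrices are diagonal as in \eqref{sub}, and group the indices of each factor according to the value of $\oy_i$. Each group defines a {\em block} $\alpha$, and the common value $c=c_\alpha\le\lambda$ is its {\em level}. The last $n_J-m_J$ columns are assigned to the block of level $0$, which may have no rows. We write $X_\alpha$ for the diagonal blocks of $X$. Define
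\begin{align*}
\CC&=\{X\text{ block diagonal}\mid X_\alpha\text{ is symmetric if }c_\alpha>0\},\\
\KK&=\{X\in\CC\mid X_\alpha\succeq0\text{ if }c_\alpha>0,\ \ \rank X_\alpha=\rank\OX_\alpha\text{ if }c_\alpha<\lambda\},\\
\VV&=\{W\in\CC\mid W_\alpha(\Ker\OX_\alpha)\subset\operatorname{range}\OX_\alpha\text{ if }c_\alpha<\lambda\}.
\end{align*}
The last inclusion says that $W_\alpha$ is tangent at $\OX_\alpha$ to the manifold of matrices of the same rank. For $\theta(t)=t$, the space $\VV$ consists of the symmetric matrices supported in the block of level $1$. This is the subspace found in \cite{N}.

Let $r_\alpha=\sup_{s>0}\{\theta(s)-c_\alpha s\}$. The supremum is attained at every positive singular value of $\OX_\alpha$, and $r_\alpha=0$ if $c_\alpha=\lambda$. For $X\in\KK$ we therefore have
\begin{equation}\label{GK}
G(X)=\sum_\alpha G_\alpha(X_\alpha),\qquad G_\alpha(X_\alpha)=\sum_{\sigma}\big(\theta(\sigma)-c_\alpha\sigma-r_\alpha\big)\le0,
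\end{equation}
where $\sigma$ runs through the positive singular values of $X_\alpha$, with multiplicity.

We need the standard slice through $\OY$ for the orthogonal action. Consider the operators $\Omega X=\Omega_1X-X\Omega_2$ with skew-symmetric $\Omega_1,\Omega_2$. They are skew-adjoint and closed under commutators, and $g\circ e^\Omega=g$. The vectors $\Omega\OY$ fill $\CC^\perp$, because $\CC$ is the set of $W$ for which $W\OY^T$ and $W^T\OY$ are symmetric.

Without changing $\Omega\OY$, we can make the diagonal blocks of $(\Omega_1,\Omega_2)$ of the form $(\omega,-\omega)$ at positive levels and $(0,0)$ at level $0$. Such an $\Omega$ maps $\CC$ into $\CC^\perp$. Fix a linear choice $\xi\mapsto\Omega(\xi)$ of such operators with $\Omega(\xi)\OY=\xi$ for $\xi\in\CC^\perp$. By the inverse function theorem, every $Y=\OY+\eta$ near $\OY$ can be written as
\begin{equation}\label{slice}
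Y=e^{\Omega(\xi)}Y^0,\qquad \xi=\eta^\perp+O(\|\eta\|^2),\qquad Y^0=\OY+\eta^{\CC}+O(\|\eta\|^2)\in\CC .
\end{equation}
Here $\xi$ and $Y^0$ depend smoothly on $\eta$, and $\eta^\CC,\eta^\perp$ are the components of $\eta$ in $\CC$ and $\CC^\perp$.

\begin{Lemma}[Block structure]\label{Blk}
For $(X,Y)$ near $(\OX,\OY)$ in $\GG$, the point $X^0=e^{-\Omega(\xi)}X$ belongs to $\KK$. Each pair $(X^0_\alpha,Y^0_\alpha)$ has a representation \eqref{sub}, with $\su_i=\sv_i$ if $c_\alpha>0$. Moreover, $\FF\subset\VV$, and near $\OX$,
\begin{equation}\label{fib}
F=\{X\in\KK\mid\theta'(\sigma)=c_\alpha\text{ for all }\alpha\text{ and all positive singular values }\sigma\text{ of }X_\alpha\}.
\end{equation}
\end{Lemma}
\begin{proof}
By invariance, $(X^0,Y^0)$ is near $(\OX,\OY)$ in $\GG$. Represent it as in \eqref{sub}. At a positive level $c$, the block $Y^0_\alpha$ is symmetric and close to $cI$, and the other blocks of the same factor have no singular values near $c$. Thus the vectors $\su_i,\sv_i$ with $y_i$ near $c$ are supported in that block, agree there, and span it. By orthogonality, the remaining vectors are supported in the block of level $0$. This proves the blockwise representations. If $c_\alpha<\lambda$, then \eqref{small} excludes small positive singular values of $X^0_\alpha$, so its rank equals that of $\OX_\alpha$. Hence $X^0\in\KK$.

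Taking $Y=\OY$ gives the inclusion $\subset$ in \eqref{fib}. The other inclusion follows from \eqref{sub} and \eqref{GK}.

Let $W\in\FF$, with sequences as in \eqref{flat}. Then $\xi_k,\xi_k'\to0$ and $\xi_k-\xi_k'=o(t_k)$, so $(X_k^0-X_k'^{\,0})/t_k\to W$. Thus $W\in\CC$. If $c_\alpha<\lambda$, the $\alpha$-blocks of both sequences lie in the smooth manifold of matrices of rank $\rank\OX_\alpha$. Therefore $W_\alpha$ is tangent to it.
\end{proof}

\begin{Lemma}[Embeddability]\label{Emb}
The function \eqref{pen} is embeddable at every point of $\GG$.
\end{Lemma}
\begin{proof}
Put $Y^\circ=(I-XX^\dagger)Y(I-X^\dagger X)$, and define
\[
\Xi(X,Y)=X+(\arctan\lambda)\operatorname{sgn}X+\arctan Y^\circ .
\]
The functions $\operatorname{sgn}$ and $\arctan$ act on singular values, and $\arctan\infty=\pi/2$. In the systems of \eqref{sub}, the singular values of $\Xi(X,Y)$ are $\sigma_i+\arctan\lambda$ if $\sigma_i>0$, and $\arctan y_i$ otherwise. The part with singular values above $\arctan\lambda$ determines $X$, and hence $Y-Y^\circ$. The remaining part determines $Y^\circ$. So $\Xi$ is injective.

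For continuity, pass to subsequences along which the data in \eqref{sub} converge. The singular values just listed clearly have the required limits unless $0<\sigma_i^k\to0$. That case is covered by \eqref{small}.
\end{proof}

The next lemma replaces the segments in a face that are used in the convex case.

\begin{Lemma}[Chords in a prescribed direction]\label{Ch}
For every $W\in\VV$ there are nonzero numbers $t_k\to0$ and pairs $(X_k,Y_k)\to(\OX,\OY)$ in $\GG$ such that
\begin{equation}\label{ch}
G(X_k+t_kW)\le G(X_k),\qquad s_k:=t_k\la Y_k-\OY,W\ra\ge0 .
\end{equation}
If $\theta$ is linear near $0$ in every factor having a block of level $\lambda$, one can take $Y_k=\OY$ and $X_k\in F$.
\end{Lemma}
\begin{proof}
For small $t$ of either sign, we construct block diagonal $X$ and $Y$ with $X\in\KK$ and $X+tW\in\KK$. In Cases I--III we take $Y_\alpha=\OY_\alpha$. In Cases I and II, write
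\[
\OX_\alpha=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad W_\alpha=\begin{pmatrix}W_1&W_2\\W_3&0\end{pmatrix},\qquad\Sigma\succ0 .
\]

{\bf Case I:} $c_\alpha=0$. Take $X_\alpha=\left(\begin{smallmatrix}\Sigma&0\\-tW_3&0\end{smallmatrix}\right)$. Both $X_\alpha$ and $X_\alpha+tW_\alpha$ have the rank of $\Sigma$. The positive singular values of $X_\alpha$ are no smaller than those of $\Sigma$. Since $\theta$ is concave and nondecreasing, $\theta'$ vanishes at them.

{\bf Case II:} $0<c_\alpha<\lambda$. Here $W_3=W_2^T$. By the implicit function theorem there is a symmetric $A=A(t)\to\Sigma$ with
\[
A+NN^T=\Sigma,\qquad\text{where } N=t\big(A^{1/2}+(A+tW_1)^{1/2}\big)^{-1}W_2 .
\]
Put $L=(A^{1/2},\,-N)$, $L_1=((A+tW_1)^{1/2},\,N)$ and $X_\alpha=L^TL$. Then $X_\alpha+tW_\alpha=L_1^TL_1$. Since $LL^T=\Sigma$, the positive eigenvalues of $X_\alpha$ are those of $\Sigma$.

{\bf Case III:} $c_\alpha=\lambda$, and $\theta$ is linear near $0$. There is $\delta>0$ such that $\theta(s)=\lambda s$ on $[0,\delta]$ and $0\preceq\OX_\alpha\preceq\delta I$. Take $X_\alpha=(1-2|t|^{1/2})\OX_\alpha+|t|^{1/2}\delta I$. The eigenvalues of $X_\alpha$ and of $X_\alpha+tW_\alpha$ lie in $(0,\delta)$.

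In these three cases $\theta'=c_\alpha$ at all positive singular values of $X_\alpha$. By \eqref{GK}, $G_\alpha(X_\alpha+tW_\alpha)\le0=G_\alpha(X_\alpha)$. This proves the last assertion of the lemma.

{\bf Case IV:} $c_\alpha=\lambda$, and $\theta$ is not linear near $0$. Then $\theta'<\lambda$ wherever it exists on $(0,\infty)$, so $\OX_\alpha=0$. Let $X_\alpha(t)$ be the positive part of the symmetric matrix $-tW_\alpha$. Put $Y_\alpha=\theta'(X_\alpha(t))$, with the convention $\theta'(0)=\lambda$. This is defined for all but countably many $t$, and $Y_\alpha\to\lambda I$ as $t\to0$. Diagonalizing $W_\alpha$ shows that
\[
t\la Y_\alpha-\lambda I,W_\alpha\ra\ge0,\qquad X_\alpha(t)+tW_\alpha=X_\alpha(-t).
\]
The total contribution of these blocks to $G(X+tW)-G(X)$ is therefore an odd function of $t$. Let $|t_k|\to0$ avoid the exceptional values for both signs, and choose the sign of $t_k$ so that this contribution is nonpositive. Then \eqref{ch} holds. The pairs belong to $\GG$ by \eqref{sub}, and $G(X_k)\to0$ by \eqref{GK}.
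\end{proof}

\begin{Theorem}[Tilt stability for concave penalties]\label{TiltV}
Consider {\rm(T)} with any regularizer \eqref{pen}. Then $\OX$ is tilt-stable if and only if {\rm(U)} holds and
\[
\Ker\nabla^2f(\OX)\cap\VV=\{0\}.
\]
If $f$ is quadratic, this is also equivalent to single-valuedness of $S$ around $(1,0)$.
\end{Theorem}
\begin{proof}
By Proposition~\ref{Suf} and Lemma~\ref{Blk}, the two conditions imply that $S$ is single-valued and Lipschitz continuous around $(1,0)$.

Conversely, suppose that $\OX$ is tilt-stable, or that $f$ is quadratic and $S$ is locally single-valued. Then (U) holds, in the first case by Theorem~\ref{Tilt} and Lemma~\ref{Emb}. Let $W\in\Ker Q\cap\VV$, and take sequences from Lemma~\ref{Ch}. By Lemmas~\ref{Cov} and~\ref{Emb}, $X_k$ is the unique solution, with certificate $Y_k$, for some $\pi_k=(1,v_k)\to\bar\pi$. Now \eqref{id} and \eqref{ch} give
\begin{equation}\label{des}
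\ph_{\pi_k}(X_k+t_kW)-\ph_{\pi_k}(X_k)\le-s_k+D_{\pi_k}(X_k+t_kW,X_k).
\end{equation}
The last term is $o(t_k^2)$, and it vanishes if $f$ is quadratic. So $W=0$, by \eqref{ug} in the first case and by uniqueness in the second.
\end{proof}

For a fixed operator we use the following condition, imposed on each factor.
\begin{itemize}
\item[(R)] Near each positive singular value $\sigma$ of $\OX$, the function $\theta$ is affine, or is $C^2$ with $\theta''(\sigma)<0$. If $\lambda$ is a singular value of $\OY$, then $\theta$ is linear near $0$.
\end{itemize}
Condition (R) holds at {\em every} solution when $\theta(t)=t^p$ with $0\le p\le1$; note that $\lambda=\infty$ for $p<1$. It also holds at every solution when $\theta$ is piecewise linear, because \eqref{sub} keeps positive singular values away from the kinks.

\begin{Lemma}[Reducibility]\label{RedS}
Under {\rm(R)}, the function $g$ is reducible along the fiber at $(\OX,\OY)$.
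\end{Lemma}
\begin{proof}
Call a block {\em curved} if $\OX_\alpha$ has a positive singular value $\sigma_\alpha$ with $\theta''(\sigma_\alpha)<0$. Then $0<c_\alpha<\lambda$, and $\sigma_\alpha$ is the only solution of $\theta'=c_\alpha$. Thus $\OX_\alpha=\sigma_\alpha\bar P_\alpha$ for an orthogonal projector $\bar P_\alpha$. Let $\phi_\alpha$ be the local $C^1$ inverse of $\theta'$ near $\sigma_\alpha$. It induces a $C^1$ function of symmetric matrices \cite[Section~V.3]{B97}. With $\xi$ and $Y^0$ from \eqref{slice}, define
\[
\chi(u,\eta)=e^{\Omega(\xi)}Z,\qquad Z=u+\sum_{\alpha\text{ curved}}\sigma_\alpha^{-2}\,u_\alpha\big(\phi_\alpha(Y^0_\alpha)-\sigma_\alpha I\big)u_\alpha ,
\]
where each summand is placed in its own block. This map is $C^1$, and $\chi(u,0)=u$.

To verify (a), take $X^0$ from Lemma~\ref{Blk}. In a curved block, $X^0_\alpha=P\phi_\alpha(Y^0_\alpha)P$, where $P$ projects onto the range of $X^0_\alpha$. There we put $u_\alpha=\sigma_\alpha P$. In any other block, (R) shows that $\theta'=c_\alpha$ at all positive singular values of $X^0_\alpha$, and we put $u_\alpha=X^0_\alpha$. Then $u$ is near $\OX$, it belongs to $F$ by \eqref{fib}, and $X=\chi(u,Y-\OY)$.

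To verify (b), differentiate:
\[
K\eta=\Omega(\eta^\perp)\OX+\sum_{\alpha\text{ curved}}\frac{\bar P_\alpha\eta^\CC_\alpha\bar P_\alpha}{\theta''(\sigma_\alpha)}=:K_1\eta+K_2\eta .
\]
The operator $K_2$ is self-adjoint. Let $\Omega=\Omega(\eta^\perp)$ and $\Omega'=\Omega(\eta'^\perp)$. Since $\Omega\OX\in\CC^\perp$, we have $\la K_1\eta,\eta'\ra=\la\Omega\OX,\Omega'\OY\ra$. This expression is symmetric in $\eta$ and $\eta'$, because $\la\OX,[\Omega,\Omega']\OY\ra=0$. So $K_1$ is self-adjoint too.

Now let $u\in F$ be near $\OX$ and let $\eta$ be small. In a curved block $u_\alpha=\sigma_\alpha P$ for a projector $P$ near $\bar P_\alpha$. The matrix $Z_\alpha-u_\alpha$ is supported on the range of $P$ and equals $(K_2\eta)_\alpha+o(\|\eta\|)$. Hence $Z\in\KK$, and Taylor's formula in \eqref{GK} gives
\[
G(Z)=\tfrac12\la K_2\eta,\eta\ra+o(\|\eta\|^2).
\]
Finally, $\la\OY,\Omega(\xi)Z\ra=0$ because $Z\in\CC$. By invariance of $g$,
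\begin{align*}
G(e^{\Omega(\xi)}Z)-G(Z)&=-\la\OY,e^{\Omega(\xi)}Z-Z\ra=\tfrac12\la\Omega(\xi)\OY,\Omega(\xi)Z\ra+O(\|\eta\|^3)\\
&=\tfrac12\la K_1\eta,\eta\ra+o(\|\eta\|^2).
\end{align*}
Adding the last two expansions proves (b).
\end{proof}

\begin{Theorem}[Single-valuedness implies Lipschitz stability]\label{Main}
Let $g$ be any regularizer \eqref{pen}. Consider either {\rm(D)} under condition {\rm(R)}, or {\rm(O)} under the assumption that $\Phi\OX\ne\bar b$ or {\rm(R)} holds. The following are equivalent:
\begin{itemize}
\item[\bf(i)] {\rm(U)} holds and $\Ker\Phi\cap\VV=\{0\}$.
\item[\bf(ii)] $S$ is single-valued and Lipschitz continuous around $\bar\pi$.
\item[\bf(iii)] $S$ is single-valued around $\bar\pi$.
\end{itemize}
\end{Theorem}
\begin{proof}
Proposition~\ref{Suf} and Lemma~\ref{Blk} give (i)$\Rightarrow$(ii), and (ii) implies (iii). Assume (iii), so that (U) holds. Let $W\in\Ker\Phi\cap\VV$, and take sequences from Lemma~\ref{Ch}. Note that $\la\OY,W\ra=\la\bar z,\Phi W\ra=0$.

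Suppose first that (R) holds. Then we may take $X_k\in F$. By Lemma~\ref{RedS} and Proposition~\ref{Fib}, $X_k$ is a solution for the operator $\Phi$ and the data $(\bar b+\Phi(X_k-\OX),\bar\mu)$. The point $X_k+t_kW$ has the same image under $\Phi$ and no larger value of $g$. Uniqueness gives $W=0$.

Suppose next that the family is (O) and $\bar z\ne0$. By Lemmas~\ref{Cov} and~\ref{Emb}, $X_k$ is the solution, with certificate $Y_k$, for parameters $\pi_k=\pi_{v_k}$ as in \eqref{piv}, where $v_k\to0$. We have $Y_k=\Psi_{v_k}^*z_k$ with $z_k\to\bar z$, and $\Psi_{v_k}W$ is a multiple of $\bar z$. For large $k$ it follows that
\[
s_k=\la z_k,t_k\Psi_{v_k}W\ra\ge\tfrac12\|\bar z\|\,\|t_k\Psi_{v_k}W\| .
\]
Inequality \eqref{des} holds here for the same reasons as before. Its right side is at most
\[
-s_k+\frac{2s_k^2}{\bar\mu\|\bar z\|^2},
\]
which is nonpositive for large $k$, since $0\le s_k\to0$. Uniqueness again gives $W=0$.
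\end{proof}

For $\theta_J(t)=t$, conditions (U) and (R) are automatic, and Theorem~\ref{Main} reduces to \cite[Theorems~3.13 and~4.7]{N}. For smaller exponents the conclusion improves, and (U) can be replaced by a condition on the unperturbed problem.

\begin{Corollary}[Rank, Schatten-$p$ and group $\ell_p$ penalties]\label{Sch}
Let $\theta_J(t)=t^{p_J}$ with $0\le p_J<1$. The following are equivalent:
\begin{itemize}
\item[\bf(i)] $\Ker\Phi\cap\VV=\{0\}$, and for some $\gamma>0$ we have $\ph_{\bar\pi}(X)\ge\ph_{\bar\pi}(\OX)+\gamma\|\Phi(X-\OX)\|^2$ for all $X$ near $\OX$.
\item[\bf(ii)] The solution is unique and real-analytic in $(\Psi,b,\mu)$ around $(\Phi,\bar b,\bar\mu)$.
\item[\bf(iii)] For the fixed operator $\Phi$, the solution is unique for all $(b,\mu)$ near $(\bar b,\bar\mu)$.
\end{itemize}
\end{Corollary}
\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{Main} and Lemma~\ref{Gr}. Assume (i). Let $\MM$ be the manifold of tuples with the same ranks as $\OX$. The function $g$ is analytic on $\MM$, by the holomorphic functional calculus for $XX^T$. Since $\lambda=\infty$, Lemma~\ref{Blk} puts all solutions for nearby parameters in $\MM$.

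Let $H$ be the Hessian of $G|_\MM$ at its critical point $\OX$. On the tangent space, the Hessian form of $\ph_{\bar\pi}|_\MM$ is
\[
q(W)=\la HW,W\ra+\|\Phi W\|^2/\bar\mu\ge2\gamma\|\Phi W\|^2 .
\]
Suppose that $q(W)=0$. Then $\Phi W=0$, and $HW=0$ because $q$ is positive semidefinite. Take a curve $X(t)=\OX+tW+o(t)$ in $\MM$, and put $Y(t)=\OY+\operatorname{grad}(G|_\MM)(X(t))$. Then $Y(t)=\OY+o(t)$. Its tangential component is the gradient of $g|_\MM$, and \eqref{sub} places no restriction on its normal component. Thus $Y(t)\in\hat\partial g(X(t))$. It follows that $W\in\FF\subset\VV$, and so $W=0$.

Hence $q$ is positive definite. The analytic implicit function theorem gives a unique critical point of $\ph_\pi|_\MM$ near $\OX$, depending analytically on $\pi$. Every solution equals this point.
\end{proof}

\begin{Example}[Limits of the hypotheses]
Unlike in the convex case, $\mu$ must be allowed to vary. Take $\XX=\R$, $g(x)=\log(1+|x|)$ and $f(x)=\frac12(x-1)^2$. The function $f+g$ is strictly convex, so every small tilt has a unique minimizer. For $v>0$ this minimizer is the positive root of $x^2/(1+x)=v$, which is not Lipschitz at $v=0$.

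Also, (R) cannot be omitted from the equivalence with (i) in the family (D). Take
\[
g(x)=\log(1+|x_1|)+|x_2|,\qquad \Phi x=x_1+x_2,\qquad \bar b=\bar\mu=\tfrac12 .
\]
If $x_2\ne0$, then $g(x_1+x_2,0)<g(x)$, so all global solutions have $x_2=0$. The remaining scalar problem is strongly convex for $\mu<1$. Thus $S(b,\mu)$ is single-valued and Lipschitz continuous near the reference data. However, $\ox=0$, $\oy=(1,1)$ and $\VV=\R^2$.
\end{Example}

\section{Conclusion}

Automatic Lipschitz stability extends from the group Lasso and the nuclear norm to concave penalties, with a first-order subspace $\VV$ in the criterion throughout. Convexity is replaced by local uniqueness of the certificate, which single-valuedness supplies.

Two questions remain. First, we have not decided whether single-valuedness implies Lipschitz continuity when (R) fails and either the operator is fixed or the residual is zero. For the logarithmic, MCP and SCAD penalties, this concerns only solutions at which a positive singular value is a knot of $\theta$ or the certificate reaches the threshold $\lambda$. Second, among nonconvex penalties we have expressed (U) through the unperturbed problem only in Corollary~\ref{Sch}. It would be useful to do so for all concave penalties.

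\end{document}
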